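\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}
\begin{center}
{\bf\Large On the hardness of sequencing tasks when failures are driven by a Poisson process with a non-monotone analytic intensity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A batch of tasks is processed on a machine whose failures form a non-homogeneous Poisson process, and an interrupted task starts again from its beginning. Zhu, Paul and Aytug gave monotonicity conditions under which sorting the tasks by length minimizes the expected makespan. We show that no non-monotone real analytic shape admits an efficient exact rule, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds for each fixed shape in three settings: a bounded intensity whose scale is part of the input, a bounded intensity with the starting time as part of the input, and a single failure with the given density. If the integral of the shape is computable in polynomial time, these problems are NP-hard. If an analytic intensity first turns at a peak, and it and its first three derivatives are bounded, the lower bound under $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ holds with the task lengths as the only input.
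\end{abstract}

\section{Problem Description and Literature Review}

A single machine must work through a batch of tasks of known lengths, in an order chosen in advance. Failures arrive according to a non-homogeneous Poisson process (NHPP) with intensity $\lambda(t)$. A failure erases the work done on the current task, which is restarted at once. This is the {\it preempt-repeat} model, and the goal is to minimize the expected makespan.

Zhu, Paul and Aytug \cite{ZPA25} asked when shortest processing time first (SPT) or longest processing time first (LPT) is optimal. For $\lambda=\bar\lambda f$, they proved that SPT is optimal for strictly decreasing $f$, and LPT for strictly increasing $f$, in two regimes: when $\bar\lambda$ is small (their Theorem~6), and when the tasks are short and $f$ is steep (their Theorem~8). If only the first failure counts, the same conclusions hold with the density of the failure time in place of $f$ (their Theorem~11). They conjectured that monotonicity of $\lambda$ alone suffices. In their simulations with a sinusoidal and a bathtub intensity, neither rule was optimal. This leaves open whether a more elaborate rule handles some other shape, such as one with a single turning point. We answer this question in the negative for real analytic shapes.

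For failures generated by a renewal process, conditions for the optimality of SPT or LPT appear in \cite{ABFK89,KAP06,AP12}. The completion time of one task under NHPP failures is studied in \cite{AIR17}. The closest hardness results concern a breakdown whose time is known and is part of the input: see \cite{ABFK89} for flow time and \cite{Lee96} for makespan. Those reductions rely on the jump in cost when a task narrowly misses the breakdown. Recent hardness results for stochastic jobs on parallel machines \cite{MPUZ26} also take the distributions as input.

When failures are rare, our problem reduces to minimizing $\sum_j w_jF(C_j)$ on one machine, where $F'=f$ and each weight equals the length of its task. With arbitrary weights, that objective is NP-hard for convex piecewise linear $F$ with one breakpoint \cite{MV18}, and strongly NP-hard for general piecewise linear $F$ \cite{HJ15}. Hardness with arbitrary weights does not settle our question, since in our setting every convex or concave $F$ is handled by sorting. We borrow the device of placing pairs of nearly equal tasks on opposite sides of a central point from work on earliness, tardiness and completion time variance \cite{GTW88,Kub93}. The quadratic form that results is a half-product in the sense of \cite{BB98}.

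\noindent{\bf Real-world settings:} Equipment that passes through burn-in, useful life and wear-out has a bathtub failure rate. A network under a daily load cycle has a rate that climbs to a peak and recedes. In both cases the shape belongs to the machine while the batches change, so it is natural to fix the shape and ask for a rule tailored to it.

\noindent{\bf Technical challenges:} First, the shape is prescribed and there are no weights or due dates, so a hard instance must be encoded in the lengths. Second, under a smooth intensity a small misalignment has only a second-order cost, whereas each task typically has a first-order preference for one position. All these preferences must be cancelled at once, in a sequence that is globally optimal. Third, if the scale of the intensity is fixed as well, the machine reaches the turning point after a random delay.

\noindent{\bf Summary of Results:} We prove a lower bound in each of the three regimes of \cite{ZPA25}, for every fixed non-monotone real analytic shape. Theorem~\ref{thm:scale} treats bounded intensities with $\bar\lambda$ in the input. Theorem~\ref{thm:fixed}(i) treats short tasks, for bounded intensities with the starting time in the input. Theorem~\ref{thm:single} treats a single failure, where it yields a complete dichotomy for analytic densities. Each result excludes polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and gives NP-hardness under a computability assumption. For a bounded intensity with three bounded derivatives whose first turn is an analytic peak, Theorem~\ref{thm:fixed}(ii) gives the $\mathrm{P/poly}$ bound with nothing but the lengths as input. All the results concern exact optimization.

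\section{Analysis and Results}

We first fix the terminology, then record two identities, and then state the lower bounds. The proofs are in the Appendix.

A sequence of tasks is a list $\bb=(b_1,\ldots,b_n)$ of positive lengths, with partial sums $B_l=b_1+\cdots+b_l$ and $B_0=0$. Let $M_\bb(t)$ be the expected time needed to finish $\bb$ when work begins at time $t$. Intensities are continuous and nonnegative on $[0,\infty)$, and they are bounded except in Section~\ref{sec:single}. Let $f$ be continuous on $[0,\infty)$ and put $F(t)=\int_0^tf$.
\begin{itemize}
\item $f$ has an {\it initial peak} if, for some $t^*>0$, it is strictly increasing on $[0,t^*]$, is real analytic near $t^*$, and has a local maximum at $t^*$.
\item $f$ has an {\it initial bathtub} if, for some $0<t_1\le t_2<t_3$, it is strictly decreasing on $[0,t_1]$, constant on $[t_1,t_2]$, strictly increasing on $[t_2,t_3]$, and real analytic on $(0,t_1)$ and $(t_2,t_3)$.
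\item $f$ is {\it effective} if $F$ can be evaluated to within $2^{-L}$ at any rational point of a fixed bounded interval, in time polynomial in $L$ and the size of that point.
\end{itemize}
If $f$ is real analytic on $[0,\infty)$ and not monotone, then $f'$ has a first change of sign. Hence {\it every such $f$ has an initial peak or an initial bathtub}.

Inputs are rational numbers written in binary. We call a problem {\it hard} if a polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$, and hence the collapse of the polynomial hierarchy \cite{KL80}. This notion lets us include functions that are not computable.

\subsection{Two Tasks}

The following identity isolates the part of the makespan that depends on the order, for two tasks or for any number of them.

\begin{lemma}\label{lem:drift}
Let work begin at time $t$ and end at time $\tau$, and let $U_s$ be the time spent so far on the attempt in progress at time $s$. For any $\lambda_*\ge0$, with $\phi(u)=\int_0^ue^{\lambda_*v}dv$,
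\begin{equation}\label{eq:drift}
M_\bb(t)=\sum_{l=1}^n\phi(b_l)+\E\int_t^\tau(\lambda(s)-\lambda_*)\phi(U_s)\,ds.
\end{equation}
\end{lemma}

On a path without failures, the integral in \eqref{eq:drift} leads to the cost
\begin{equation}\label{eq:C}
C_f(\bb):=\sum_{l=1}^n\int_0^{b_l}uf(B_{l-1}+u)\,du=\sum_{l=1}^nb_lF(B_l)-\int_0^{B_n}F(u)\,du.
\end{equation}
Write $\bar f[u,v]$ for the average of $f$ over $[u,v]$. The next lemma is a form of the interchange calculation in \cite[Lemma~12]{ZPA25}.

\begin{lemma}\label{lem:swap}
If two adjacent tasks of lengths $s$ and $b$ together occupy $[e-s-b,e]$, then
\begin{equation}\label{eq:swap}
C_f(\ldots,s,b,\ldots)-C_f(\ldots,b,s,\ldots)=sb\left(\bar f[e-s,e]-\bar f[e-b,e]\right).
\end{equation}
\end{lemma}

For monotone $f$, the sign of \eqref{eq:swap} does not depend on $e$, which is why sorting works. Near a turning point it does depend on $e$, and hence on the other tasks.

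\subsection{$n$ Tasks}

Our first result concerns rare failures.

\begin{theorem}\label{thm:scale}
Fix a bounded $f\ge0$ with an initial peak or an initial bathtub. Given the task lengths and $\bar\lambda>0$, it is hard to find a sequence that minimizes $M_\bb(0)$ under the intensity $\bar\lambda f$. If $f$ is effective, the problem is NP-hard.
\end{theorem}

Next we fix the intensity completely, including its scale.

\begin{theorem}\label{thm:fixed}
Fix a bounded intensity $\lambda$.

(i) Suppose that $\lambda$ is real analytic near some $t^*>0$ and has a strict local extremum there. Given the task lengths and a starting time $t$, it is hard to find a sequence that minimizes $M_\bb(t)$. If $\lambda$ is effective, the problem is NP-hard.

(ii) Suppose that $\lambda$ has an initial peak and three bounded continuous derivatives. Given only the task lengths, it is hard to find a sequence that minimizes $M_\bb(0)$.
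\end{theorem}

Both theorems rest on one reduction from the NP-complete problem {\sc Partition} \cite{GJ79}: given positive integers $s_1,\ldots,s_r$, decide whether $\sum_j\zeta_js_j=0$ for some signs $\zeta_j=\pm1$. In the next statement $f$ may take negative values.

\begin{proposition}\label{prop:core}
(i) Let $f$ have an initial peak or an initial bathtub. There are a constant $A$ and a polynomial $q$ with the following property. An instance of {\sc Partition} of size $\ell$ can be transformed into a batch of tasks, with rational lengths at least $2^{-q(\ell)}$ and total length at most $A$, such that the instance can be decided from any sequence whose cost $C_f$ is within $2^{-q(\ell)}$ of the minimum. The transformation and the decision take polynomial time if $f$ is effective. Otherwise they take polynomial time given an advice string of polynomial length that depends only on $\ell$.

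(ii) For $f(t)=2t-t^2$, there is a $\rho_0>0$ such that the same holds for the cost $C_f(\bb)+\rho\sum_lb_l^3B_l$, for any given rational $\rho$ with $|\rho|\le\rho_0$. Here $A$ and $q$ do not depend on $\rho$.
\end{proposition}

The extra term in (ii) will account for the random delay in reaching the peak. The reduction uses lengths of exponential precision. For a sinusoid, a simpler argument in the style of \cite{HJ15} avoids this.

\begin{proposition}\label{prop:strong}
For $f(t)=1+\sin(2\pi t)$, the problem in Theorem~\ref{thm:scale} is strongly NP-hard.
\end{proposition}

\subsection{Single Failure Model}\label{sec:single}

Suppose now that only the first failure takes effect. Its density is $p(t)=\lambda(t)e^{-\int_0^t\lambda}$. Let $R_\bb$ be the expected makespan when work begins at time zero.

\begin{theorem}\label{thm:single}
Fix a density $p$ with an initial peak or an initial bathtub. Given only the task lengths, it is hard to find a sequence that minimizes $R_\bb$, and it is NP-hard if $p$ is effective. In particular, if $p$ is real analytic on $[0,\infty)$, then either $p$ is monotone and sorting by length is optimal, or the problem is hard.
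\end{theorem}

\section{Examples and Discussion}

Both non-monotone intensities simulated in \cite{ZPA25} are covered. The piecewise linear bathtub satisfies the hypothesis of Theorem~\ref{thm:scale}. The sinusoid $\bar\lambda(1+\sin(at))$ satisfies that of Theorem~\ref{thm:fixed}(ii) for all fixed $\bar\lambda,a>0$. The failure of SPT and LPT in those experiments is therefore shared, on suitable inputs, by every polynomial-time rule, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Theorem~\ref{thm:single} applies to every lognormal law, and to every Weibull or gamma law with shape parameter greater than one. For Weibull laws the threshold is sharp: up to shape one the density decreases and SPT is optimal, and beyond it the problem is hard. For example, the single failure problem is NP-hard for $\lambda(t)=t$. This intensity is monotone, but its density $te^{-t^2/2}$ has a peak.

\section{Conclusions}

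Among real analytic shapes, the results of \cite{ZPA25} cannot be carried beyond monotone functions in the settings above, even if sorting is replaced by an arbitrary polynomial-time algorithm designed for one shape, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Our proofs do not use the conjecture of \cite{ZPA25} on monotone intensities. Two questions remain. We have not proved the analogue of Theorem~\ref{thm:fixed}(ii) for an initial bathtub, where our bounds need the scale or the starting time in the input. Our reductions also leave room for approximation schemes.

\begin{thebibliography}{MPUZ26}

\bibitem[ABFK89]{ABFK89}
I.~Adiri, J.~Bruno, E.~Frostig, and A.H.G.~Rinnooy Kan.
Single machine flow-time scheduling with a single breakdown.
{\em Acta Informatica}, 26:679--696, 1989.

\bibitem[AIR17]{AIR17}
S.~Asmussen, J.~Ivanovs, and A.~R{\o}nn Nielsen.
Time inhomogeneity in longest gap and longest run problems.
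{\em Stochastic Processes and their Applications}, 127:574--589, 2017.

\bibitem[AP12]{AP12}
H.~Aytug and A.~Paul.
Sequencing jobs on a non-Markovian machine with random disruptions.
{\em IIE Transactions}, 44:671--680, 2012.

\bibitem[BB98]{BB98}
T.~Badics and E.~Boros.
Minimization of half-products.
{\em Mathematics of Operations Research}, 23:649--660, 1998.

\bibitem[GJ79]{GJ79}
M.R.~Garey and D.S.~Johnson.
{\em Computers and Intractability}. Freeman, 1979.

\bibitem[GTW88]{GTW88}
M.R.~Garey, R.E.~Tarjan, and G.T.~Wilfong.
One-processor scheduling with symmetric earliness and tardiness penalties.
{\em Mathematics of Operations Research}, 13:330--348, 1988.

\bibitem[HJ15]{HJ15}
W.~H\"ohn and T.~Jacobs.
On the performance of Smith's rule in single-machine scheduling with nonlinear cost.
{\em ACM Transactions on Algorithms}, 11(4), 2015.

\bibitem[KAP06]{KAP06}
N.~Kasap, H.~Aytug, and A.~Paul.
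Minimizing makespan on a single machine subject to random breakdowns.
{\em Operations Research Letters}, 34:29--36, 2006. Erratum, 36:140, 2008.

\bibitem[KL80]{KL80}
R.M.~Karp and R.J.~Lipton.
Some connections between nonuniform and uniform complexity classes.
In {\em Proceedings of STOC}, pages 302--309, 1980.

\bibitem[Kub93]{Kub93}
W.~Kubiak.
Completion time variance minimization on a single machine is difficult.
{\em Operations Research Letters}, 14:49--59, 1993.

\bibitem[Lee96]{Lee96}
C.-Y.~Lee.
Machine scheduling with an availability constraint.
{\em Journal of Global Optimization}, 9:395--416, 1996.

\bibitem[MPUZ26]{MPUZ26}
B.~Moseley, K.~Pruhs, M.~Uetz, and R.~Zhou.
Minimizing completion times of stochastic jobs on parallel machines is hard.
arXiv:2601.17425, 2026.

\bibitem[MV18]{MV18}
N.~Megow and J.~Verschae.
Dual techniques for scheduling on a machine with varying speed.
{\em SIAM Journal on Discrete Mathematics}, 32:1541--1571, 2018.

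\bibitem[ZPA25]{ZPA25}
L.~Zhu, A.~Paul, and H.~Aytug.
Sequencing, task failures, and capacity when failures are driven by a non-homogeneous Poisson process.
arXiv:2506.06900, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Technical Proofs}

Constants, including those in $O(\cdot)$, may depend on the fixed function $f$ or $\lambda$. We write $X\gtrsim Y$ if $X$ is at least a positive constant times $Y$. The symbol $\mathrm{sym}$ denotes any quantity that does not depend on the order of the tasks.

\subsection{Proofs of Lemma~\ref{lem:drift} and Lemma~\ref{lem:swap}}

\noindent{\bf Proof of Lemma~\ref{lem:drift}}
Consider $\phi(U_s)$ plus the sum of $\phi(b_l)$ over the tasks finished by time $s$. This process goes from $0$ to $\sum_l\phi(b_l)$ and is continuous at task completions. It grows at rate $\phi'(U_s)=1+\lambda_*\phi(U_s)$ and drops by $\phi(U_{s-})$ at a failure. Since $\lambda$ is bounded, $\E\tau<\infty$. By the compensation formula, the expected total drop is $\E\int_t^\tau\lambda(s)\phi(U_s)ds$. Taking expectations gives \eqref{eq:drift}.
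\hfill$\Box$

\medskip
We will use Lemma~\ref{lem:drift} together with a bound on the number $\mathcal N$ of failures before $\tau$. Let $\lambda_+=\sup\lambda$. After any failure the remaining work is at most $B_n$, so
\begin{equation}\label{eq:tail}
\mathbb P(\mathcal N\ge k)\le(\lambda_+B_n)^k,\qquad \tau-t\le(\mathcal N+1)B_n.
\end{equation}

\noindent{\bf Proof of Lemma~\ref{lem:swap}}
By \eqref{eq:C}, the difference is $sF(e-b)+bF(e)-bF(e-s)-sF(e)$, which equals the right side of \eqref{eq:swap}.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:core}}

We begin with the idea. We construct an optimal sequence that contains nested pairs of equal tasks, such that moving a little length between the members of a pair has no first-order cost. We then make the members of each pair slightly unequal. The only remaining decision is which member goes first, and these decisions are governed by a quadratic form that can encode {\sc Partition}.

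Write $C(\bb)=C_f(\bb)+\rho\sum_lb_l^3B_l$, with $\rho=0$ in part (i). The second term adds $\rho sb(b^2-s^2)$ to \eqref{eq:swap}. Put
\[
g_l=F(B_l)+\sum_{i\ge l}b_if(B_i),\qquad
\omega_l=f(B_l)-f(B_{l+1})+b_lf'(B_l).
\]
Let $\dd$ be a small perturbation with partial sums $D_l$ and $D_n=0$. Suppose that every $B_l$ with $D_l\ne0$ lies in a fixed compact set near which $f$ is analytic. Taylor's formula and the identity $2d_lD_l=d_l^2+D_l^2-D_{l-1}^2$ give
\begin{equation}\label{eq:taylor}
C_f(\bb+\dd)-C_f(\bb)=\sum_lg_ld_l+\frac12\sum_lf(B_l)d_l^2+\frac12\sum_{l<n}\omega_lD_l^2+O\Big(\sum_l|D_l|^3\Big).
\end{equation}

Suppose that $i_1<\cdots<i_N<j_N<\cdots<j_1$ are positions with $b_{i_k}=b_{j_k}$. Let $T_k=\partial C/\partial b_{i_k}-\partial C/\partial b_{j_k}$ and $W_k=\sum_{i_k\le l<j_k}\omega_l$. With $(i,j)=(i_k,j_k)$, these are
\begin{align}
T_k&=\sum_{l=i}^{j-1}b_lf(B_l)-\int_{B_i}^{B_j}f+\rho\Big(\sum_{l=i}^{j-1}b_l^3-3b_i^2(B_j-B_i)\Big),\label{eq:T}\\
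W_k&=f(B_i)-f(B_j)+\sum_{l=i}^{j-1}b_lf'(B_l).\label{eq:W}
\end{align}
Set $w_k=W_k-W_{k+1}$, where $W_{N+1}=0$. Adding a constant to $f$ changes neither $T_k$, nor $W_k$, nor the difference in cost between two orders. For $0<\eta\le1$, we call $\bb$ an {\it $(N,\eta,\xi)$-frame} if:
\begin{itemize}
\item[(F1)] all lengths are at least $\eta$, and no third task has the length $b_{i_k}=b_{j_k}$;
\item[(F2)] $|T_k|\le\xi$ and $\eta\le w_k\le1/\eta$ for every $k$;
\item[(F3)] every rearrangement that differs from $\bb$ as a list of numbers costs at least $C(\bb)+\eta$.
\end{itemize}

\begin{lemma}\label{lem:frame}
Under either hypothesis of Proposition~\ref{prop:core}, an $(N,\eta,\xi)$-frame exists for all $N\ge1$ and $0<\xi<1$. The number of tasks and $\log(1/\eta)$ are bounded by a polynomial in $N$ that does not depend on $\xi$ or $\rho$. The total length is bounded by a constant, and the times $B_{i_1},\ldots,B_{j_1}$ lie in a fixed compact set near which $f$ is analytic. The lengths and the $w_k$ can be computed to $L$ bits in time polynomial in $N$, $\log(1/\xi)$, $L$ and the size of $\rho$, with advice if $f$ is not effective.
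\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:frame} for an initial peak}
After subtracting a constant and rescaling the values of $f$, we have $f(t^*+s)=-s^m+O(|s|^{m+1})$ with $m\ge2$ even. In part (ii), $m=2$ and no rescaling is needed. The function
\[
\Psi(\gamma)=\frac{1+\gamma^{m+1}}{m+1}-\gamma^m
\]
is positive at $0$ and negative at $1$. Fix rationals $0<\gamma_-<\gamma_+<1$ with $\Psi(\gamma_-)>0>\Psi(\gamma_+)$. Let $\theta>0$ be a sufficiently small rational constant, and take $\rho_0=\theta$. The constants in the estimates below do not depend on $\theta$ or $N$. Put $a_k=\theta^k$ and $c_k=\gamma_ka_k$, where $\gamma_k\in[\gamma_-,\gamma_+]$, and let
\[
\bb=(b_0,\ a_1,c_1,\ a_2,c_2,\ \ldots,\ a_N,c_N,\ a_N,\ldots,a_2,a_1),\qquad b_0=t^*-\sum_k(a_k+c_k).
\]
Thus $c_N$ ends at $t^*$. Pair $k$ consists of the two copies of $a_k$, and together with $c_k$ it forms {\it layer $k$}. For small $\theta$, no other lengths coincide.

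To study layer $k$, write time as $t^*+a_ks$ and measure $f$ in units of $a_k^m$. For $|s|\le3$, the function and its derivative are then within $O(\theta)$ of $-s^m$ and its derivative. The later layers have total length $O(\theta)$. The three tasks of layer $k$ end within $O(\theta)$ of $-\gamma_k$, $0$ and $1$. Hence \eqref{eq:T} and \eqref{eq:W} give
\[
T_k=a_k^{m+1}\big(\Psi(\gamma_k)+O(\theta)\big),\qquad
W_k=a_k^m\big(1-\gamma_k^m+m\gamma_k^{m-1}+O(\theta)\big).
\]
It follows that $a_k^m/2\le W_k\le(m+2)a_k^m$, so $w_k\ge a_k^m/4$. Moreover, $T_k$ depends only on $\gamma_k,\ldots,\gamma_N$, and it changes sign as $\gamma_k$ goes from $\gamma_-$ to $\gamma_+$. We choose $\gamma_N,\ldots,\gamma_1$ in turn by bisection so that $|T_k|\le\xi$.

For (F3), it suffices to show that every other order can be improved by at least $\eta$, since repeated improvement must then end at $\bb$.

Suppose that $b_0$ is not first, and let $s$ be the length of its predecessor. By \eqref{eq:swap}, interchanging the two gains $sb_0(f(t^*)-\bar f[0,t^*]+o(1))\gtrsim s$, where $o(1)$ refers to $\theta\to0$.

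Otherwise, let $k$ be the first layer whose tasks are not in their positions in $\bb$, and write $\gamma=\gamma_k$. Layers $k,\ldots,N$ fill the same interval as in $\bb$. Use the units of layer $k$, in which cost is measured in multiples of $a_k^{m+2}$. By the first expression in \eqref{eq:C}, the cost equals, up to $O(\theta)$ and a term unaffected by the order of these layers, that of the three tasks $1,\gamma,1$ alone on $[-1-\gamma,1]$ under the function $-s^m$. (The $\rho$-term is $O(\theta)$ once $B_l$ is replaced by $B_l-t^*$.) By \eqref{eq:swap}, the orders $(\gamma,1,1)$ and $(1,1,\gamma)$ cost more than $(1,\gamma,1)$ by
\[
\frac{\gamma(1-\gamma^m)}{m+1}\qquad\text{and}\qquad\frac{(1-\gamma)(1-(1-\gamma)^m)}{m+1},
\]
respectively. In these two cases, passing to $\bb$ gains at least a positive constant.

In the remaining case, layer $k$ appears in the order $(1,\gamma,1)$. Some task of a later layer, of scaled length $v=O(\theta)$, then lies immediately before the first or the second of these tasks, or immediately after the third. Interchanging it with that task gains, respectively,
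\[
v\Big(\int_\gamma^{1+\gamma}s^mds-\gamma^m+O(\theta)\Big),\qquad
v\Big(\frac{\gamma^{m+1}}{m+1}+O(\theta)\Big),\qquad
v\Big(\frac m{m+1}+O(\theta)\Big).
\]
Each is $\gtrsim v$. Returning to the original units, (F1)--(F3) hold with $\eta$ a constant multiple of $\theta^{(m+2)N}$. We treat computability after the second construction.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:frame} for an initial bathtub}

{\it Step 1: the position of a long task.}
We find $x\in(0,t_1)$ and $y\in(t_2,t_3)$ such that, with $\alpha=-f'(x)$, $\beta=f'(y)$ and $\Delta=f(x)-f(y)$,
\begin{equation}\label{eq:xy}
\bar f[x,y]=f(y),\qquad\alpha,\beta,\Delta>0,\qquad\Delta f''(x)<\alpha^2.
\end{equation}
Normalize for the moment so that $f(t_1)=0$, and let $G(x,y)=(y-x)f(y)-\int_x^yf$. For $x<t_1$ close to $t_1$, this function is strictly increasing in $y\in[t_2,t_3]$, negative at $t_2$ and positive at $t_3$. It therefore has a unique zero $y(x)$, which is continuous in $x$. At this zero $\Delta>0$, since otherwise $f\le f(y)$ on $[x,y]$, with strict inequality somewhere. As $\partial_xG=\Delta$, the function $y(x)$ is not constant on any interval.

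Since $\log f\to-\infty$ as $x\uparrow t_1$, the function $\log f$ is not convex on any interval ending at $t_1$. Thus $ff''<(f')^2$ on open intervals arbitrarily close to $t_1$. The zeros of $f'$ in $(0,t_1)$ and $(t_2,t_3)$ are isolated, so such an interval contains a rational $x$ with $\alpha,\beta>0$. Since $0<\Delta<f(x)$, this proves \eqref{eq:xy}.

Now normalize instead so that $f(y)=0$ and $f(x)=\Delta$. Put
\[
b_0=y-x,\qquad K=b_0\beta+\Delta,\qquad\chi(e)=b_0f(e)-\int_{e-b_0}^ef.
\]
Then $\chi(y)=0$ and $\chi'(y)=K$. Also $\chi<0$ on $[b_0,y)$. Indeed, if $f(e)>0$, then $f$ is strictly decreasing on $[0,e]$. If $f(e)\le0$, then $f\le0$ on $[e,y]$, and $\int_{e-b_0}^ef=\int_{e-b_0}^xf-\int_e^yf>0$.

Fix an integer $J$ so large that
\[
\mu:=\frac{\alpha-\beta/J}{2\Delta}>0,\qquad
\Omega:=J\mu(\alpha+\beta)-\frac J2f''(x)-\frac12f''(y)>0.
\]
This is possible because $\Omega/J\to(\alpha(\alpha+\beta)-\Delta f''(x))/(2\Delta)$, which is positive by \eqref{eq:xy}.

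{\it Step 2: the sequence.}
Let $h=x/n_0$, where the integer $n_0$ is a sufficiently large polynomial in $N$. The notation $O^*(\cdot)$ hides a polynomial in $N$ that does not depend on $n_0$. Take
\[
\bb=(c,\ldots,c,\ a_{JN},a_{JN-1},\ldots,a_1,\ b_0,\ a_J,a_{2J},\ldots,a_{JN}).
\]
The long task $b_0$ has $n_0$ predecessors and starts at $x+z_0$, where $-h\le z_0\le0$. The pairs are the two copies of $a_{Jk}$ for $1\le k\le N$. Define
\[
\bar a_i=h-\frac{\Delta}{Kx}h^2+\mu(JN+1-i)h^2,\qquad1\le i\le JN+1.
\]
We set $a_i=\bar a_i$ if $J\nmid i$, and $a_{Jk}=\bar a_{Jk}+z_k$, where $z_1=0$ and $|z_k|\le h^2$. The tasks of length $c$ are called {\it fillers}. The value of $c$ is chosen last, so that the sequence starts at time zero.

For all $l$ we have $g_l-g_{l+1}=b_lf(B_l)-\int_{B_l}^{B_{l+1}}f$. Consider two adjacent tasks of lengths $h+O^*(h^2)$ that lie within $O^*(1)$ positions of $b_0$. Expanding, we get
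\begin{align}
g_l-g_{l+1}&=\begin{cases}\Delta(b_l-b_{l+1})+\frac12\alpha h^2+O^*(h^3)&\text{before $b_0$},\\[2pt]
-\frac12\beta h^2+O^*(h^3)&\text{after $b_0$},\end{cases}\label{eq:g}\\
\omega_l&=(b_l-b_{l+1})f'(B_l)-\tfrac12h^2f''(B_l)+O^*(h^3).\label{eq:omega}
\end{align}
Write $T^{(k)}=T_{N+1-k}$ for the quantity \eqref{eq:T} of the pair $a_{Jk}$. It depends only on $z_0,\ldots,z_k$. For the innermost pair,
\[
T^{(1)}=h\Delta+\chi(y+z_0)+O^*(h^2)=h\Delta+Kz_0+O^*(h^2).
\]
Since $K>\Delta$, this changes sign on $[-h,0]$. We may assume $\xi\le h^3$. Choose $z_0$ by bisection so that $|T^{(1)}|\le\xi$. Then $z_0=-h\Delta/K+O^*(h^2)$.

Summing \eqref{eq:g} and using $2J\mu\Delta=J\alpha-\beta$, we obtain
\[
T^{(k)}=T^{(1)}+\Delta z_k+O^*(h^3).
\]
We can therefore choose $z_2,\ldots,z_N$ in turn by bisection so that $|T^{(k)}|\le\xi$, and then $z_k=O^*(h^3)$. Finally, $(n_0-JN)c+\sum_ia_i=x+z_0$ and $n_0\bar a_{JN+1}=x-h\Delta/K$, so $c=\bar a_{JN+1}+O^*(h^3)$. Thus $c<a_{JN}<\cdots<a_1$, with consecutive differences $\mu h^2+O^*(h^3)$.

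By \eqref{eq:W}, $w_N=K+O^*(h)$. Every other $w_k$ is a sum of $J$ terms \eqref{eq:omega} before $b_0$ and one after it. Up to $O^*(h^3)$, these terms equal $(\mu\alpha-f''(x)/2)h^2$ and $(J\mu\beta-f''(y)/2)h^2$, respectively. Hence $w_k=\Omega h^2+O^*(h^3)$. This gives (F1) and (F2) with $\eta$ a small constant multiple of $h^4$. It remains to prove (F3).

{\it Step 3: moving the long task.}
Consider an order in which $b_0$ has $n_0+j$ predecessors. If $j\ge1$, then $j\le N$ and $b_0$ ends at $e=y+z_0+jh+O^*(h^2)$. By \eqref{eq:swap}, interchanging it with its predecessor $s$ gains
\[
s\big(\chi(e)-\tfrac12b_0\beta h+O^*(h^2)\big)=sh\big(jK-\Delta-\tfrac12b_0\beta+O^*(h)\big)\gtrsim h^2.
\]
If $j\le-1$, its successor $s$ ends at a time $e\le y+z_0+O^*(h^2)\le y-h\Delta/(2K)$. Interchanging the two gains
\[
s\big(-\chi(e)+b_0(f(e)-\bar f[e-s,e])\big).
\]
For $e$ in a small fixed neighborhood of $y$, the second term is nonnegative and $-\chi(e)\gtrsim h$. For the other $e$, the first term is bounded below by a positive constant, and the second tends to zero uniformly with $h$. The gain is again $\gtrsim h^2$. It therefore suffices to consider $j=0$.

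{\it Step 4: rearranging the short tasks.}
Call an order with $j=0$ {\it central} if only fillers lie more than $(J+1)N+1$ positions before $b_0$. In a non-central order, some other task before $b_0$ is immediately followed by a filler. Interchanging them does not increase the cost, since $f$ decreases there. After finitely many such steps the order becomes central. When this first happens, a non-filler lies exactly $(J+1)N+1$ positions before $b_0$, so the order differs from $\bb$. Thus we need only consider central orders $\bb+\dd$ with $\dd\ne0$.

For such an order, only $O^*(1)$ of the $d_l$ and $D_l$ are nonzero, and each is $O^*(h^2)$. At the positions concerned, $f(B_l)\ge-O^*(h)$. Also $\omega_l=O^*(h^2)$, except at the two ends of $b_0$. At those two ends the $D_l$ agree and the $\omega_l$ add up to $K+O^*(h)>0$. Hence \eqref{eq:taylor} gives
\[
C(\bb+\dd)-C(\bb)\ge\sum_lg_ld_l-O^*(h^5).
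\]
Put $\nu=\beta/(2J\mu)>0$, so that $\mu(\Delta+\nu)=\alpha/2$. By \eqref{eq:g} and $|T^{(1)}|\le h^3$, the quantity $g_l+\nu b_l$ equals a common value $\Gamma$, up to $O^*(h^3)$, at the last filler and at all the tasks $a_i$ on both sides of $b_0$. At the earlier filler positions concerned, \eqref{eq:g} shows that it is at least $\Gamma-O^*(h^3)$, and there $d_l\ge0$. At the long task $d_l=0$. Since $\bb+\dd$ is a rearrangement of $\bb$, we have $\sum d_l=0$ and $\sum(2b_ld_l+d_l^2)=0$. Therefore
\[
\sum_lg_ld_l\ge-\nu\sum_lb_ld_l-O^*(h^5)=\frac\nu2\sum_ld_l^2-O^*(h^5).
\]
Some $|d_l|$ is at least $\mu h^2/2$, so the excess cost is $\gtrsim h^4$. This proves (F3).

{\it Computability in both constructions.}
Each bisection is applied to a Lipschitz function and stops once the computed value is below $\xi/2$ in absolute value. It needs polynomially many steps, each of polynomial precision. We evaluate $F$, $f$ and $f'$ only in small fixed neighborhoods of $t^*$, or of $x$ and $y$, where they are analytic. If $f$ is effective, difference quotients give $f$ and $f'$. The points $t^*$ and $y$ are zeros of finite order, with a change of sign, of $f'$ and $G(x,\cdot)$, so bisection finds them too. For general $f$, accuracy $2^{-L}$ requires only these points and the first $O(L)$ Taylor coefficients of $F$ at them, each to $O(L)$ bits. These numbers form the advice.
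\hfill$\Box$

\medskip
The weights $w_k$ are dictated by $f$. The next lemma shows that any positive weights will do.

\begin{lemma}\label{lem:quad}
Let $s_1,\ldots,s_r$ be positive integers, $N=3r$, and $w_1,\ldots,w_N\in[\eta,1/\eta]$. There are explicit numbers $x_k$, bounded by a polynomial in $r$, $1/\eta$ and $\sum_js_j$, such that
\[
Q(\sigma)=\sum_{k=1}^Nw_kS_k^2,\qquad S_k=\sum_{i\le k}\sigma_ix_i,\qquad\sigma\in\{-1,1\}^N,
\]
has the following property. If the {\sc Partition} instance has a solution and $Q(\sigma)<\min Q+\eta$, then $\sum_j\sigma_{3j}s_j=0$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:quad}}
Let $v_j=w_{3j-2}+w_{3j-1}$ and $\vartheta_j=(w_1+\cdots+w_{3j-1})/v_j$. For a large $H$, set
\[
x_{3j-2}=\frac{w_{3j-1}}{v_j}H+\vartheta_js_j,\qquad x_{3j-1}=H,\qquad x_{3j}=\frac{w_{3j-2}}{v_j}H+(1-\vartheta_j)s_j.
\]
Put $Y_j=S_{3j}$, $Y_0=0$ and $Z_j=(w_{3j-2}S_{3j-2}+w_{3j-1}S_{3j-1})/v_j$. Since $|S_{3j-1}-S_{3j-2}|=H$, for every $\sigma$ we have
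\[
Q=\sum_j\frac{w_{3j-2}w_{3j-1}}{v_j}H^2+Q',\qquad Q'=\sum_j\big(v_jZ_j^2+w_{3j}Y_j^2\big).
\]
Suppose first that every triple $(\sigma_{3j-2},\sigma_{3j-1},\sigma_{3j})$ alternates in sign. Then $Y_j=Y_{j-1}+\sigma_{3j}s_j$ and $Z_j=(1-\vartheta_j)Y_{j-1}+\vartheta_jY_j$, so
\[
Z_j^2=(1-\vartheta_j)Y_{j-1}^2+\vartheta_jY_j^2-\vartheta_j(1-\vartheta_j)s_j^2.
\]
For $1\le j<r$, the coefficient of $Y_j^2$ in $Q'$ becomes $v_j\vartheta_j+w_{3j}+v_{j+1}(1-\vartheta_{j+1})=0$. Hence
\begin{equation}\label{eq:alt}
Q'=\Big(\sum_kw_k\Big)\Big(\sum_j\sigma_{3j}s_j\Big)^2-\sum_jv_j\vartheta_j(1-\vartheta_j)s_j^2,
\end{equation}
which does not depend on $H$.

If triple $j$ does not alternate, then $|Z_j-Y_{j-1}|$ or $|Y_j-Z_j|$ is at least $\eta^2H-\vartheta_js_j$, which is at least $\eta^2H/2$ for large $H$. In that case $Q'\ge\eta^5H^2/16$. A polynomially bounded $H$ makes this exceed every value of \eqref{eq:alt} by at least $1$. The conclusion now follows from \eqref{eq:alt}, since $\sum_kw_k\ge\eta$ and the $s_j$ are integers.
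\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:core}}
Take a $(3r,\eta,\xi)$-frame with $n$ tasks, and the numbers $x_k$ of Lemma~\ref{lem:quad}. We have $\sum|x_k|\le X$ for some $X\ge1$ that depends only on $\ell$ and has polynomial logarithm. Change the lengths in pair $k$ to $b_{i_k}+\varepsilon x_k$ and $b_{i_k}-\varepsilon x_k$.

This changes the cost of any order by $O(n\varepsilon X)$. If that is small compared with $\eta$, then (F1) and (F3) show that every order within $\eta/2$ of the optimum has the form $\bb+\dd$, where $d_{i_k}=-d_{j_k}=\varepsilon\sigma_kx_k$ and the other $d_l$ vanish. Every sign vector $\sigma$ corresponds to an order. Here $D_l=\varepsilon S_k$, where $k$ is the largest index with $i_k\le l<j_k$, and $D_l=0$ if there is no such index. The second-order part of the $\rho$-term is $3\rho\sum_l(b_lB_ld_l^2+b_l^2d_lD_l)$. It does not depend on $\sigma$, because $d_{i_k}D_{i_k}+d_{j_k}D_{j_k}=\varepsilon^2x_k^2$. Thus \eqref{eq:taylor} gives
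\[
C(\bb+\dd)=C_0+\tfrac12\varepsilon^2Q(\sigma)+O(\varepsilon\xi X+n\varepsilon^3X^3),
\]
where $C_0$ does not depend on $\sigma$.

Choose $\varepsilon$ at most a small multiple of $\eta/(nX^3)$, and then $\xi$ at most a small multiple of $\varepsilon\eta/X$. This is legitimate because the bounds on $n$, $\eta$ and $X$ do not depend on $\xi$. Round the lengths to polynomially many bits. We can arrange that all errors together are at most $\varepsilon^2\eta/8$ for each order. Any order within $\varepsilon^2\eta/8$ of the optimum then has $Q(\sigma)\le\min Q+3\eta/4$. By Lemma~\ref{lem:quad}, the instance has a solution if and only if $\sum_j\sigma_{3j}s_j=0$. Since $\log(1/\varepsilon)$ and $\log(1/\eta)$ can be taken polynomial in $\ell$, the proposition follows.
\hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:scale} and Proposition~\ref{prop:strong}}

\noindent{\bf Proof of Theorem~\ref{thm:scale}}
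Apply Lemma~\ref{lem:drift} with $t=\lambda_*=0$. The integral equals $\bar\lambda C_f(\bb)$ if there is no failure, and it is always $O(\bar\lambda(\mathcal N+1)B_n^2)$. By \eqref{eq:tail}, if $\lambda_+B_n\le1/2$, then
\begin{equation}\label{eq:rare}
M_\bb(0)=B_n+\bar\lambda C_f(\bb)+O(\bar\lambda^2B_n^3).
\end{equation}
Take the batch of Proposition~\ref{prop:core}(i), and let $\bar\lambda$ be a small constant multiple of $2^{-q(\ell)}$. A minimizer of $M_\bb(0)$ then minimizes $C_f$ to within $2^{-q(\ell)}$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:strong}}
We reduce from {\sc 3-Partition}, which is strongly NP-complete \cite{GJ79}. It asks whether $3r$ integers $s_i\in(S/4,S/2)$ with sum $rS$ can be split into $r$ groups of sum $S$. Take short tasks of lengths $s_i/(2rS)$, and $r$ long tasks of length $2(rS)^2+1-1/(2r)$. By \eqref{eq:C},
\[
2\pi C_f(\bb)=\mathrm{sym}+\sum_lb_l\big(1-\cos(2\pi B_l)\big).
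\]
All long tasks end at integers exactly when each is preceded by its own group of sum $S$. In that case the last sum is at most $1$. Otherwise some long task ends at distance at least $1/(2rS)$ from the integers. Since $1-\cos(2\pi u)\ge8u^2$ for $|u|\le1/2$, the sum is then at least $4$. By \eqref{eq:rare}, this gap persists when $1/\bar\lambda$ is an integer of order $B_n^3$, with a large enough constant. All numerators and denominators are polynomial in $r$ and $S$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fixed}}

\noindent{\bf Proof of Theorem~\ref{thm:fixed}(i)}
Write $\lambda(t^*+s)=\lambda(t^*)+\kappa s^m+O(|s|^{m+1})$, with $m$ even and $\kappa\ne0$. Since $\lambda$ is bounded, $|\lambda(t^*+s)-\lambda(t^*)|=O(|s|^m)$ for all $s\ge-t^*$. The function $f(s)=\operatorname{sign}(\kappa)(s-1)^m$ is effective and has an initial peak or an initial bathtub. Take its batch from Proposition~\ref{prop:core}(i), multiply the lengths by $\epsilon$, and start at a rational time $t=t^*-\epsilon+O(\epsilon^2)$. Lemma~\ref{lem:drift} with $\lambda_*=\lambda(t^*)$, together with \eqref{eq:tail}, gives
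\[
M_{\epsilon\bb}(t)=\mathrm{sym}+|\kappa|\epsilon^{m+2}\big(C_f(\bb)+O(\epsilon)\big).
\]
It suffices to let $\epsilon$ be a small multiple of $2^{-q(\ell)}$. The reduction needs polynomially many bits of $t^*$. They can be computed if $\lambda$ is effective, and they are the advice otherwise.
\hfill$\Box$

\medskip
For part (ii), we bring the machine to the peak with a constant number $n_0$ of fillers of a common length $c$, and place a very short batch after them. We must show that the fillers do come first in an optimal sequence, and that their random delay preserves the peak.

Let $\tau_i$ be the completion time of $i$ fillers started at time zero, and write $\tau=\tau_{n_0}$. Let $P(t,\cdot)$ be the law of the completion time of one filler started at $t$. Let $V_k(t)=\int s\,P^k(t,ds)$ be the expected completion time of $k$ fillers started at $t$.

\begin{lemma}\label{lem:fill}
Assume the hypothesis of Theorem~\ref{thm:fixed}(ii). There are $n_0$, $\delta>0$ and $0<c_-<c_+$ such that:
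\begin{itemize}
\item[(a)] $\E\lambda'(\tau)$ is positive for $c=c_-$ and negative for $c=c_+$;
\item[(b)] for $c\in[c_-,c_+]$, we have $\E\lambda''(\tau)\le-\delta$ and $|\E[\lambda(\tau)\lambda'(\tau)]|\le\rho_0|\E\lambda''(\tau)|$;
\item[(c)] if $c\in[c_-,c_+]$ and $\E\lambda'(\tau)\ge0$, then $\E V_k'(\tau_{n_0-k})\ge1+\delta$ for $1\le k\le n_0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:fill}}
We take $n_0$ large and $t^*/2\le n_0c\le2t^*$. In this proof, constants do not depend on $n_0$ or $c$. For some even $m\ge2$ and $\kappa>0$,
\begin{equation}\label{eq:local}
\lambda'(t^*+z)=-\kappa z^{m-1}+O(|z|^m),\qquad
\lambda''(t^*+z)=-(m-1)\kappa z^{m-2}+O(|z|^{m-1}).
\end{equation}
Since the derivatives are bounded, \eqref{eq:local} holds for all $z\ge-t^*$, as do the bounds $\lambda'(t^*+z)=O(|z|^{m-1})$ and $\lambda''(t^*+z)=O(|z|^{m-2})$.

{\it A formula for derivatives.}
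Let $g$ have a bounded continuous derivative. Conditioning on the first failure gives
\[
Pg(t)=e^{-\int_t^{t+c}\lambda}g(t+c)+\int_t^{t+c}\lambda(s)e^{-\int_t^s\lambda}Pg(s)\,ds.
\]
Thus $Pg$ is continuously differentiable, and
\begin{equation}\label{eq:deriv}
(Pg)'(t)=e^{-\int_t^{t+c}\lambda}\,\big[g'+\lambda\,(Pg-g)\big](t+c).
\end{equation}
Now $(Pg-g)(u)=\int_u^\infty g'(s)P(u,(s,\infty))\,ds$. Hence \eqref{eq:deriv} reads $(Pg)'=\widetilde Pg'$ for a nonnegative kernel $\widetilde P$.

Write $1+\psi(t)$ for the mass of $\widetilde P(t,\cdot)$. Then $1+\psi(t)=e^{-\int_t^{t+c}\lambda}(1+\lambda(t+c)M_c(t+c))$, where $M_c$ refers to a single filler. Define
\[
\chi(s)=c\lambda(s)-\int_{s-c}^s\lambda=\int_0^cu\lambda'(s-c+u)\,du.
\]
Apply Lemma~\ref{lem:drift} to $M_c(t+c)$ with $\lambda_*=\lambda(t+c)$. The term $\phi(c)$ gives the value $e^{\chi(t+c)}$ for $1+\psi(t)$, and \eqref{eq:tail} bounds the integral. We obtain $\psi=O(c^2)$ and
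\begin{equation}\label{eq:psi}
\psi(t)=\chi(t+c)+O\big(c^3(|t-t^*|+c)^{m-1}\big).
\end{equation}

{\it Moments.}
Let $\Pi$ be $P$ or $\widetilde P$. The measure $\Pi(t,\cdot)$ is supported on $[t+c,\infty)$, has mass $1+O(c^2)$, and has an atom of mass at most one at $t+c$. By \eqref{eq:tail},
\[
\int_{s>t+c}e^{(s-t-c)/c}\,\Pi(t,ds)=O(c).
\]
For $j\le n_0$, it follows that $\Pi^j(t,\cdot)$ has mass $1+O(jc^2)$, and that the integral of $e^{(s-t-jc)/c}$ against it is at most $1+O(jc)$. Subtracting the mass, we get
\begin{equation}\label{eq:mom}
\int(s-t-jc)^i\,\Pi^j(t,ds)=O(jc^{i+1})\qquad\text{for each fixed integer }i\ge1.
\end{equation}

{\it Parts (a) and (b).}
Put $Z=\tau-t^*$ and $W=\tau-n_0c\ge0$. By \eqref{eq:mom}, $\E W^i=O(c^i)$. Define $c_\pm$ by $n_0c_\pm=t^*\pm D/n_0$. For a large constant $D$, the odd moment $\E Z^{m-1}$ is at most $-\frac12(D/n_0)^{m-1}$ at $c_-$, and at least $(D/n_0)^{m-1}$ at $c_+$. Fix this $D$. Throughout $[c_-,c_+]$ we have $\E|Z|^i=O(c^i)$, so \eqref{eq:local} gives (a) for large $n_0$.

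The events $\{W=0\}$ and $\{W\ge c/2\}$ both have probability bounded away from zero. For the latter, it is enough that the first failure occur in the second half of a filler. On at least one of these events $|Z|\ge c/4$ throughout. Since $m-2$ is even, \eqref{eq:local} gives $-\E\lambda''(\tau)\gtrsim c^{m-2}$. On the other hand, $\E[\lambda(\tau)\lambda'(\tau)]=O(c^{m-1})$. This proves (b) for large $n_0$.

{\it Part (c).}
By \eqref{eq:deriv}, $V_k'=\widetilde P^k1=1+\sum_{j=0}^{k-1}\widetilde P^j\psi$. Let $R=|t-t^*|+kc$. For $1\le j\le k$ and $v\ge0$,
\begin{equation}\label{eq:chi}
\chi(t+jc)=O(c^2R^{m-1}),\qquad
\chi(t+jc+v)-\chi(t+jc)=O\big(c^2v(R+v)^{m-2}\big).
\end{equation}
Each $\widetilde P^j$ has mass $1+O(c)$. Combining \eqref{eq:psi}, \eqref{eq:mom} and \eqref{eq:chi}, we find
\[
V_k'(t)=1+\sum_{j=1}^k\chi(t+jc)+O(kc^3R^{m-1}).
\]
Put $t=\tau_{n_0-k}$, so that $\E R^{m-1}=O((kc)^{m-1})$. By \eqref{eq:chi} and \eqref{eq:mom} for $P^k$, replacing $t+jc$ by $\tau-(k-j)c$ changes the expectation by an error of the same order. After reversing the index $j$,
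\begin{equation}\label{eq:h}
\E V_k'(\tau_{n_0-k})-1=\sum_{j=1}^k\int_0^cu\,\E\lambda'(\tau-jc+u)\,du+O\big(c^2(kc)^m\big).
\end{equation}

We use two lower bounds for $\E\lambda'(\tau-s)$, where $0\le s\le n_0c$. Since $m-1$ is odd, $z^{m-1}-(z-s)^{m-1}\ge2(s/2)^{m-1}$ for all real $z$. With \eqref{eq:local} and $\E\lambda'(\tau)\ge0$, this gives
\[
\E\lambda'(\tau-s)\ge2\kappa(s/2)^{m-1}-O((s+c)^m).
\]
Also $\E\lambda'(\tau-s)\ge-O(c)$, because $\lambda'$ is Lipschitz, $\lambda'\ge0$ on $[0,t^*]$, and $\E|Z|=O(c)$.

By the first bound, there is a constant $s_0>0$ such that the sum in \eqref{eq:h} is $\gtrsim c(kc)^m$ whenever $kc\le s_0$. If $kc>s_0$, its first $\lfloor s_0/c\rfloor$ terms contribute $\gtrsim c$, and by the second bound the others contribute at least $-O(c^2)$. In both cases the sum dominates the error for large $n_0$, and \eqref{eq:h} is $\gtrsim c^{m+1}$. Fix such an $n_0$, and then choose $\delta$.
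\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:fixed}(ii)}
Fix $n_0$, $\delta$ and $c_\pm$ from Lemma~\ref{lem:fill}. Constants may now depend on them. Take $q$ from Proposition~\ref{prop:core}(ii), and let $\epsilon$ be a sufficiently small constant multiple of $2^{-q(\ell)}$.

{\it Step 1: the instance.}
For a bounded Lipschitz function $g$, the expectation $\E g(\tau)$ is Lipschitz in $c$. Indeed, increase $c$ by $u$ and keep the same failures. Then $\tau$ increases by at most $n_0u$, unless a failure occurs within time $n_0u$ after one of the $\tau_i$. The exception has probability $O(u)$.

By Lemma~\ref{lem:fill}(a), $\E\lambda'(\tau)+\epsilon\E\lambda''(\tau)$ changes sign on $[c_-,c_+]$. Hence this interval contains a rational $c$, with polynomially many bits, for which
\begin{equation}\label{eq:tune}
\E\lambda'(\tau)=\epsilon\Lambda+O(\epsilon^2)>0,\qquad\text{where }\Lambda:=-\E\lambda''(\tau)\ge\delta.
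\end{equation}
Let $\rho$ be a rational, with polynomially many bits, within $\epsilon$ of $2\E[\lambda(\tau)\lambda'(\tau)]/(3\Lambda)$. By Lemma~\ref{lem:fill}(b), $|\rho|\le\rho_0$. The numbers $c$ and $\rho$ depend only on $\ell$, and they are the advice. The instance consists of the $n_0$ fillers and the batch of Proposition~\ref{prop:core}(ii) for this $\rho$, with its lengths multiplied by $\epsilon$. We call the latter tasks short.

{\it Step 2: the fillers come first.}
Suppose that short tasks of total length $y_i$ are placed directly after the $i$th filler, for $0\le i\le n_0$. Let $K_i$ be the transition kernel of this block. Its expected wasted time is $O(\epsilon^2)$. Hence, uniformly, $K_ig=g+O(\epsilon)$ if $g'$ is bounded, and $K_ig=g+y_ig'+O(\epsilon^2)$ if $g''$ is bounded too. By \eqref{eq:deriv}, $P$ preserves each of these two properties. Telescoping twice, the expected makespan is
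\begin{align*}
K_0PK_1\cdots PK_{n_0}V_0(0)
&=V_{n_0}(0)+\sum_{i=0}^{n_0}K_0P\cdots K_{i-1}P(K_i-I)V_{n_0-i}(0)\\
&=V_{n_0}(0)+\sum_{i=0}^{n_0}y_i\,\E V_{n_0-i}'(\tau_i)+O(\epsilon^2).
\end{align*}
The coefficient of $y_{n_0}$ is $1$. By Lemma~\ref{lem:fill}(c), the other coefficients are at least $1+\delta$. Every short task has length at least $\epsilon2^{-q(\ell)}$. By the choice of $\epsilon$, an optimal sequence therefore puts all short tasks after all fillers.

{\it Step 3: the order of the short tasks.}
Let them start at time $t$ in the order $\epsilon\bb$. Apply Lemma~\ref{lem:drift} with $\lambda_*=\lambda(t)$. Measure the elapsed time $s$ and the age $u$ of the current attempt in units of $\epsilon$. By \eqref{eq:tail}, uniformly in $t$,
\[
M_{\epsilon\bb}(t)=\mathrm{sym}+\epsilon^3\lambda'(t)\,\E\!\int su\,ds
+\frac{\epsilon^4}2\Big(\lambda''(t)\,\E\!\int s^2u\,ds+\lambda(t)\lambda'(t)\,\E\!\int su^2\,ds\Big)+O(\epsilon^5).
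\]
Let $I_j=\sum_l\int_0^{b_l}u(B_{l-1}+u)^jdu$. In the terms of order $\epsilon^4$ we may use the path without failures. On it, $\int s^2u\,ds=I_2$ and $\int su^2\,ds=\frac13\sum_lb_l^3B_l+\mathrm{sym}$.

In the term of order $\epsilon^3$ we must allow for one failure. A failure at age $v$ in task $l$ adds a wasted attempt and delays tasks $l,\ldots,n$ by $v$. It raises $\int su\,ds$ from $I_1$ by
\[
\frac12B_{l-1}v^2+\frac13v^3+\frac v2\sum_{i\ge l}b_i^2.
\]
The density of exactly one failure, at this point, is $\epsilon\lambda(t)+O(\epsilon^2)$. Integrate over $v\in[0,b_l]$ and sum over $l$. Since $\sum_{i\ge l}b_l^2b_i^2$, summed over both indices, does not depend on the order, we get
\[
\E\int su\,ds=I_1+\frac{\epsilon\lambda(t)}6\sum_lb_l^3B_l+\mathrm{sym}+O(\epsilon^2).
\]
Consequently,
\[
M_{\epsilon\bb}(t)=\mathrm{sym}+\epsilon^3\lambda'(t)I_1+\epsilon^4\Big(\frac{\lambda''(t)}2I_2+\frac{\lambda(t)\lambda'(t)}3\sum_lb_l^3B_l\Big)+O(\epsilon^5).
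\]
Average over $t=\tau$ and use \eqref{eq:tune}. The expected makespan of the whole instance is
\[
\mathrm{sym}+\frac{\Lambda\epsilon^4}2\Big(2I_1-I_2+\rho\sum_lb_l^3B_l+O(\epsilon)\Big).
\]
Here $2I_1-I_2=C_f(\bb)$ for $f(t)=2t-t^2$. An optimal sequence therefore minimizes the cost of Proposition~\ref{prop:core}(ii) to within $2^{-q(\ell)}$, and so it decides the {\sc Partition} instance.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:single}}

\noindent{\bf Proof of Theorem~\ref{thm:single}}
A failure at time $B_{l-1}+u$, with $0<u<b_l$, wastes exactly $u$ units of time. Hence $R_\bb=B_n+C_p(\bb)$, and Proposition~\ref{prop:core}(i) gives the hardness statements. If $p$ is monotone, Lemma~\ref{lem:swap} shows that sorting by length is optimal, as in \cite[Theorem~11]{ZPA25}. If $p$ is real analytic on $[0,\infty)$ and not monotone, it has an initial peak or an initial bathtub.
\hfill$\Box$

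\end{document}
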